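# On stable recursive inversion of banded and sparse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual fast methods for inverting a banded matrix $A$ guarantee that at most one of the residuals $AX-I$ and $XA-I$ is small. We construct a recursive algorithm with a property stronger than the smallness of both: every computed row agrees, to a small relative error, with the corresponding row of the exact inverse of a single matrix close to $A$. This nearby matrix need not be banded. For order $n$ and bandwidth $\beta$, the whole inverse costs $O(n^2\beta)$ operations, and its elements inside the band cost $O(n\beta^2)$. The backward and forward errors are at most $K(\beta)n\varepsilon$ whenever this number is at most $1/2$, where $K$ is a polynomial and $\varepsilon$ is the machine precision. The result extends, with polynomial error constants, to sparse matrices given with a tree decomposition. In particular, it gives stable selected inversion at the asymptotic cost of nested dissection on regular grids. We use the standard model of floating-point arithmetic, without overflow or underflow. No extra precision is needed, and nothing is assumed about symmetry, definiteness, leading minors or the condition number.

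## 1. Introduction

Elements of the inverse of a sparse matrix are the required output in several applications, for example as Green's functions in physics and as covariances in statistics. They can be generated quickly by recurrences. The effect of rounding errors on such computations is understood much less well than for a single linear system.

Let $A\in\mathbb R^{n\times n}$ be non-singular, let $X$ be its computed inverse, and let $\|\cdot\|$ denote the spectral norm. If $AX=I$ is solved by a backward stable method, each column of $X$ is exact for its own perturbation of $A$. Then $AX-I$ is small, but $XA-I=A^{-1}(AX-I)A$ may be $\operatorname{cond}(A)$ times larger. Du Croz and Higham [9] found this one-sided behaviour in the standard inversion methods; see also [15, Ch. 14].

Keller and Wróbel [17] showed that the problem occurs even for tridiagonal matrices. For these they designed an algorithm with $n^2+O(n)$ operations, and conjectured that both its residuals are $O(n)\,\varepsilon\operatorname{cond}(A)$. Their construction rests on the fact that neighbouring elements of the inverse differ by scalar factors. With a wider band, products of scalars become products of possibly ill-conditioned matrices, and the argument does not carry over. This leaves the general question: can a banded or sparse matrix be inverted quickly and with two-sided stability?

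We answer this question for a stronger notion. An inverse $X$ is *mixed stable* with error $\delta$ if there is one matrix $\tilde A$ such that
$$
\|\tilde A-A\|\le\delta\|A\|,\qquad \|X-\tilde A^{-1}\|_F\le\delta\|\tilde A^{-1}\|_F. \tag{1.1}
$$
Bounds of this form would result from rounding the data, inverting exactly and rounding the answer. For $\delta\le1/2$ they imply
$$
\max\{\|AX-I\|_F,\ \|XA-I\|_F\}\le4\delta\,\|A\|\,\|X\|_F. \tag{1.2}
$$

Suppose that $a_{ij}=0$ for $|i-j|>\beta$. We shall obtain (1.1) in $O(n^2\beta)$ operations, with $\delta=K(\beta)n\varepsilon$ for a polynomial $K$, provided that $\delta\le1/2$. The cost has the same order as band elimination followed by $n$ substitutions, and is optimal in order for fixed $\beta$. The factor $n$ in $\delta$ is the one asked for in [17], here in the Frobenius norm and for a different algorithm.

The main result, Theorem 2, goes further in three ways:

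- It applies to any sparsity pattern given with a tree decomposition.
- Its backward error is small column by column, and its forward error row by row.
- It covers *selected inversion*, in which only the elements on the filled pattern of $A$ are computed. These cost $O(n\beta^2)$ operations for a banded matrix and $O(n^{3/2})$ for a five-point matrix on a square grid.

The matrix $\tilde A$ is in general not sparse. To our knowledge, even (1.2) has not been proved before for a working-precision method that inverts general banded matrices at this cost. Nor do we know an earlier mixed stability theorem for selected inversion of general sparse matrices.

Section 2 reviews the existing approaches and locates the difficulty. Section 3 presents the new methods and the proofs.

## 2. A short review of inversion algorithms and of the rounding error model

### 2.1. The dense algorithms

Property (1.1) is the hypothesis under which the scaled Newton iteration for the polar decomposition has been proved stable [18, 3, 19]. It holds if the inverse is formed from a singular value decomposition. Byers and Xu [3] showed that reduction to bidiagonal form is enough. In both cases the orthogonal factors are dense, and forming and multiplying them in the usual way takes of order $n^3$ operations even if $A$ is banded.

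Property (1.1) is strictly stronger than (1.2). Let $A=\operatorname{diag}(1,t,t^2)$ and $X=A^{-1}+\varepsilon t^{-3}e_2e_2^T$, where $\varepsilon\le t^3<1$. Both residuals have norm $\varepsilon\operatorname{cond}(A)$. For $\delta\le t^2/2$, however, the perturbations allowed in (1.1) change the $(2,2)$ element of the inverse by at most $6\delta t^{-2}$. Hence (1.1) requires $\delta\ge\varepsilon/(6t)$.

### 2.2. The recursions for selected elements

The recurrences of Takahashi, Fagan and Chin [22], and of Erisman and Tinney [10], compute selected elements of $A^{-1}$ from a triangular factorisation. They descend the elimination tree and multiply previously computed elements by elimination multipliers. These recurrences underlie current codes [16], and their block tridiagonal form is the recursive Green's function method; see [7] for a recent account. With a fixed elimination order they need non-singular pivot blocks, and in [16] their accuracy for indefinite matrices is assessed experimentally.

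Generators of the inverse of a banded matrix can also be found in linear time [6, 2]. We are not aware of a bound such as (1.1) for those algorithms.

### 2.3. The square-root recursion

Orthogonal elimination reduces a banded system to the form $R_vy_v+T_vy_{v+1}=z_v$. Write $y_v=C_vw_v$, where $w_v$ depends on $z$ through a matrix with orthonormal rows. This representation is propagated by
$$
R_vC_vW_v=[\,I,\ -T_vC_{v+1}],\qquad W_vW_v^T=I,\qquad w_v=W_v\binom{z_v}{w_{v+1}}. \tag{2.1}
$$
The recursion is classical. It produces the normal forms of time-varying systems theory [6], and Paige and Saunders [20] use a counterpart for inverse factors to compute covariances; see also [11]. Its merit for our purpose is that all long products consist of contractions.

The difficulty lies in computing $C_v$. An error of the form $EC_v+C_vF$, with small $E$ and $F$, is harmless: $E$ can be charged to the data and $F$ to the nearly orthogonal factors. A general error of norm $\varepsilon\|C_v\|$ does not have this form, as the example $C_v=\operatorname{diag}(1,t)$ shows.

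We shall therefore store $C_v$ as a well-conditioned matrix times a diagonal one. Such graded forms are known from the computation of long matrix products [21, 1] and from rank-revealing decompositions [5]. Our contribution is a way to carry out (2.1) in which every rounding error is provably harmless, with polynomial constants and no condition on the blocks.

### 2.4. The rounding error model

Each arithmetic operation and square root has relative error at most $\varepsilon$. Overflow and underflow are excluded.

All dense blocks below have dimensions $O(m)$. We write $a\lesssim b$ if $a\le K(m)b$ for a polynomial $K$ with absolute coefficients. When this symbol occurs in a hypothesis, the polynomial in the conclusion may depend on the one in the hypothesis. We always assume that $K(m)\varepsilon\le1$ for a sufficiently large polynomial, and that $K(m)h\varepsilon\le1$ when a tree with $h$ levels is involved.

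We use three standard facts.

1. The error in a computed product $BC$ is $\lesssim\varepsilon\|B\|\|C\|$.
2. Applying $O(m)$ Householder reflections to $H$ gives $Q^T(H+\Delta H)$, where $Q$ is exactly orthogonal and $\|\Delta He_j\|\lesssim\varepsilon\|He_j\|$ for every $j$. This includes Householder triangularisation, and $Q$ can be formed with error $\lesssim\varepsilon$ [15, §19.3]. In particular, a system with $\|B\|,\|B^{-1}\|\lesssim1$ can be solved with relative error $\lesssim\varepsilon$.
3. The singular value decomposition (SVD) of a block can be computed with relative backward error $\lesssim\varepsilon$, and with factors within $\lesssim\varepsilon$ of orthogonal matrices.

As is customary, we count $O(r^3)$ operations for an SVD of order $r$. Remark 1 shows that this convention hides no dependence on $\varepsilon$ or on the matrix.

## 3. The new methods

We begin with a factorisation of small column-scaled matrices. Two applications of it give one step of (2.1). We then run this step along a tree, first for a special block pattern and finally for an arbitrary one.

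### 3.1. The graded factorisation

**Lemma 1.** *Let $G\in\mathbb R^{k\times q}$, where $k\le q\le2m$ and $\|G\|\lesssim1$. Let $D=\operatorname{diag}(d_1,\dots,d_q)$ with arbitrary $d_j>0$. In $O(q^3)$ operations one can compute a positive diagonal matrix $\Sigma$ and matrices $\hat U,\hat Y$ such that*
$$
(G+\Delta G)D=U\Sigma Y,\qquad \|\Delta G\|+\|\hat U-U\|+\|\hat Y-Y\|\lesssim\varepsilon. \tag{3.1}
$$
*Here $U\in\mathbb R^{k\times k}$ is orthogonal, and all $k$ singular values of $Y$ lie in $[\tfrac12(10q)^{-2},\,2]$.*

The point is that the error is in $G$, independently of $D$. QR factorisation with column pivoting has this property, but its factor $Y$ may be exponentially ill-conditioned. The Jacobi SVD [8] also has it, provided that it converges to high relative accuracy. To obtain worst-case bounds we treat one scale at a time, and mix only columns that are large at that scale.

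**Algorithm 1.** Put $\lambda=10q$ and $H_1=\mathsf{fl}(GD)$. For $s=1,2,\dots$, as long as $H_s$ has any rows, perform the following stage.

1. If $H_s=0$, put $\tau_s=\varepsilon\min_jd_j$, $R_s=\tau_sI$, $S_s=0$, $Q_s=I$, $V_s=I$, and stop. Otherwise put $\tau_s=\|H_s\|_F$, and call a column *active* if its norm exceeds $\lambda^{-4}\tau_s$.
2. On a copy of the active columns, run Householder QR with column pivoting until no remaining column has norm above $\lambda^{-4}\tau_s$. Let $r_s$ be the number of steps. Let $B_s$ consist of the $r_s$ completed rows, with the interchanges undone.
3. Compute the SVD of $B_s$ by an LQ factorisation followed by an SVD of order $r_s$. Extend its right orthogonal factor by the identity on the inactive columns, and call the result $V_s$. Let $f_s$ be the number of singular values not less than $\lambda^{-2}\tau_s$.
4. Form $H_sV_s$, and triangularise the corresponding $f_s$ columns by Householder reflections.

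We number the columns in the order in which they are eliminated. The result of a stage is then
$$
(H_s+\Delta_s)V_s=Q_s\begin{pmatrix}R_s&S_s\\0&H_{s+1}\end{pmatrix}, \tag{3.2}
$$
where $R_s$ has order $f_s$, and $Q_s,V_s$ denote the exactly orthogonal matrices provided by Section 2.4. For a final zero stage, $f_s$ is the number of remaining rows and $\Delta_s=\tau_s[I,0]$.

Extend $Q_s$ and $V_s$ by leading identity blocks. We set $U=Q_1Q_2\cdots$ and $\Sigma=\operatorname{diag}(\tau_sI_{f_s})$, and take
$$
\tau_s^{-1}[\,0,\ R_s,\ S_s\,]\,(V_1\cdots V_s)^T \tag{3.3}
$$
as the $s$-th block row of $Y$.

*Proof of Lemma 1.* The numerical inequalities below leave room for the relative errors $\lesssim\varepsilon$ in computed norms.

*One stage.* Let $H_s\ne0$ and $\tau=\tau_s$. Split the left side of (3.2) after its first $f_s$ columns, as $[H',H'']$. The inactive columns and the remainder neglected in Step 2 have together Frobenius norm at most $\sqrt q\,\lambda^{-4}\tau$. Therefore
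$$
[H',H'']=[\bar H',\bar H'']+[E',E''],\qquad \|[E',E'']\|\le\lambda^{-3}\tau, \tag{3.4}
$$
where $[\bar H',\bar H'']$ has mutually orthogonal columns. Their norms are at least $\lambda^{-2}\tau$ in $\bar H'$ and less than $\lambda^{-2}\tau$ in $\bar H''$.

Since $\|H_s\|\ge\tau/\sqrt q$, we have $f_s\ge1$. Thus there are at most $k$ stages. From (3.4) and $\lambda\ge10$ we get
$$
\sigma_{\min}(R_s)\ge0.9\lambda^{-2}\tau,\qquad 
\|H_{s+1}\|_F\le1.1\sqrt q\,\lambda^{-2}\tau<\tau/\lambda. \tag{3.5}
$$
Because $\bar H'^T\bar H''=0$, we also have
$$
R_s^{-1}S_s=(H')^{+}H''=(H')^{+}E''+(H'^TH')^{-1}E'^T\bar H'',
$$
and consequently
$$
\|R_s^{-1}S_s\|\le\frac1{0.9\lambda}+\frac1{0.81\lambda}<\frac3\lambda. \tag{3.6}
$$

*The factor $Y$.* Let $V$ be the product of all the $V_s$. By (3.3),
$$
YV=\operatorname{diag}(R_s/\tau_s)\,\big([I,0]+N\big),
$$
where the $s$-th block row of $N$ has norm $\|R_s^{-1}S_s\|$. Hence $\|N\|\le3k/\lambda\le0.3$. Together with (3.5) and $\|R_s\|\le1.1\tau_s$, this gives the stated bounds on the singular values of $Y$. The products defining $U$ and (3.3) have factors of norm at most $1.1$, all but one of them orthogonal. They are therefore evaluated with errors $\lesssim\varepsilon$.

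*The backward error.* Combining the equations (3.2) gives
$$
U\Sigma Y-H_1=\sum_s(Q_1\cdots Q_{s-1})\begin{pmatrix}0&0\\0&\Delta_s\end{pmatrix}(V_1\cdots V_{s-1})^T. \tag{3.7}
$$
We claim that column $j$ of each term has norm $\lesssim\varepsilon d_j$. This is clear for a zero stage. For the other stages, note that until column $j$ first becomes active it undergoes only reflections from the left and deletions of rows. Up to that moment its norm is at most $2\|G\|d_j$.

If column $j$ was not active in any of the stages $1,\dots,s$, then $V_1,\dots,V_s$ leave its coordinate fixed. The claim follows from the columnwise Householder bound.

If it first became active at a stage $t\le s$, then
$$
\tau_s\le\tau_t\le3\lambda^4\|G\|d_j.
$$
The entire $s$-th term of (3.7) now has norm $\lesssim\varepsilon\tau_s\lesssim\varepsilon d_j$, which proves the claim. Summing over $s$ and including the error in forming $H_1$, we obtain $\|\Delta G\|\lesssim\varepsilon$.

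*The cost.* A non-zero stage has $f_s\le r_s$. With $V_s$ applied in factored form, it costs $O(q^2r_s)$ operations, including the accumulation of $U$, $V$ and $Y$. It remains to bound $\sum_sr_s$.

The triangular factor of order $r=r_s$ in Step 2 has norm at most $2\tau_s$ and determinant of modulus at least $(\lambda^{-4}\tau_s/2)^r$. Let $\sigma$ be its $j$-th singular value, where $j=\lceil r/2\rceil$. Then
$$
\big(\sigma/(2\tau_s)\big)^{r-j+1}\ge(\lambda^{-4}/4)^r.
$$
As $r-j+1\ge r/2$, we get $\sigma\ge\lambda^{-8}\tau_s/8$. This factor is exact for $r$ columns of a matrix within $\lesssim\varepsilon\tau_s$ of $H_s$. Hence $\sigma_j(H_s)\ge\lambda^{-8}\tau_s/9$.

On the other hand, by (3.2) and (3.5), $H_s$ is within $2\lambda^{-10}\tau_s$ of a matrix of rank at most $f_s+\dots+f_{s+9}$, where $f_t=0$ after the last stage. It follows that $r_s\le2(f_s+\dots+f_{s+9})$. Thus $\sum_sr_s\le20k$. $\square$

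**Remark 1.** The SVD in Step 3 serves only to choose $V_s$ and $f_s$, and a backward error $\lambda^{-4}\tau_s$ suffices for (3.4). The two-sided Jacobi method with greedy pivots reaches this accuracy after $O(r_s^2\log\lambda)$ rotations on every matrix. Without the counting convention of Section 2.4, the cubic terms in our operation counts are therefore multiplied by at most $O(\log(m+1))$. For a fixed small $m$, Algorithm 1 can be replaced by QR with column pivoting, with the same treatment of a zero remainder. The error constants then become exponential in $m$.

### 3.2. One step of the recursion

We say that a square matrix $C$ is *in graded form* if it is the exact product $C=Z\Sigma$ of two stored matrices, where $\Sigma$ is positive diagonal and
$$
\|Z\|,\ \|Z^{-1}\|\le(20m)^3. \tag{3.8}
$$
No restriction is placed on the range of $\Sigma$.

**Lemma 2.** *Let $R\in\mathbb R^{k\times k}$ and $T\in\mathbb R^{k\times k'}$, where $1\le k\le m$, $0\le k'\le m$ and $\|R\|,\|T\|\lesssim1$. Let $C'=Z'\Sigma'$ be of order $k'$ and in graded form. In $O((k+k')^3)$ operations one can compute a matrix $C$ in graded form and a matrix $\hat W$ such that*
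$$
(R+\Delta R)\,C\,W=[\,I,\ -(T+\Delta T)C'\,], \tag{3.9}
$$
*where*
$$
\|\Delta R\|+\|\Delta T\|+\|\hat W-W\|+\|WW^T-I\|\lesssim\varepsilon.
$$

*Proof.* First apply Lemma 1 with $G=[I,-\mathsf{fl}(TZ')]$ and $D=\operatorname{diag}(I,\Sigma')$. Since $\|Z'^{\pm1}\|\lesssim1$, the error in the second block of $G$ can be attributed to $T$. Thus
$$
U_1\Sigma_1Y_1=[\,I+\Delta_0,\ -(T+\Delta_1)C'\,],\qquad\|\Delta_0\|,\|\Delta_1\|\lesssim\varepsilon. \tag{3.10}
$$

We do not solve a system with $R$. Instead we factorise the inverse transpose of $R^{-1}U_1\Sigma_1$, which is again a column-scaled matrix. Apply Lemma 1 with $G=\mathsf{fl}(R^T\hat U_1)$ and $D=\mathsf{fl}(\Sigma_1^{-1})$. The rounding of $D$ is a relative change of the columns of $G$. As $U_1$ is orthogonal, all errors can be attributed to $R$:
$$
(R+\Delta_2)^TU_1\Sigma_1^{-1}=U_2\Sigma_2Y_2,\qquad\|\Delta_2\|\lesssim\varepsilon.
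$$
Here $Y_2$ is square. Transposing, rearranging and multiplying by $Y_1$, we get
$$
(R+\Delta_2)\,U_2\Sigma_2^{-1}\,Y_2^{-T}Y_1=U_1\Sigma_1Y_1. \tag{3.11}
$$

Put $\Sigma=\mathsf{fl}(\Sigma_2^{-1})$. After permuting the columns of $U_2$, the diagonal of $\Sigma_2$ and the rows of $Y_2$, we may assume that the diagonal of $\Sigma$ is non-increasing. Define
$$
Y_3=\Sigma^{-1}\Sigma_2^{-1}Y_2^{-T}Y_1.
$$
The diagonal factor $\Sigma^{-1}\Sigma_2^{-1}$ is within $\lesssim\varepsilon$ of $I$, and $\|Y_2^{\pm1}\|\lesssim1$. Hence $Y_3$ can be computed from $\hat Y_1,\hat Y_2$ with error $\lesssim\varepsilon$.

Compute its Householder LQ factorisation, with lower triangular factor $L$ and second factor $\hat W$. With $\rho=(20m)^{-2}$, the singular values of $L$ lie in $[\rho/5,5/\rho]$. The matrix $W=L^{-1}Y_3$ therefore satisfies $\|W-\hat W\|\lesssim\varepsilon$ and $\|WW^T-I\|\lesssim\varepsilon$. Moreover,
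$$
U_2\Sigma_2^{-1}Y_2^{-T}Y_1=Z_0\Sigma W,\qquad Z_0=U_2(\Sigma L\Sigma^{-1}). \tag{3.12}
$$

Since $L$ is lower triangular and $\Sigma$ is non-increasing, we have $|\Sigma L^{\pm1}\Sigma^{-1}|\le|L^{\pm1}|$ elementwise. It follows that $\|Z_0^{\pm1}\|\le5\sqrt m/\rho$, and that $Z_0$ is computed with error $\lesssim\varepsilon$. Let $Z$ be the computed matrix. It satisfies (3.8), and $Z_0=(I+\Delta_3)Z$ with $\|\Delta_3\|\lesssim\varepsilon$.

Set $C=Z\Sigma$. Equations (3.10)–(3.12) now give (3.9), with
$$
R+\Delta R=(I+\Delta_0)^{-1}(R+\Delta_2)(I+\Delta_3),\qquad T+\Delta T=(I+\Delta_0)^{-1}(T+\Delta_1). \qquad\square
$$

Two features allow this step to be repeated indefinitely. The bound (3.8) is restored each time, independently of the previous $Z'$. Also, $C'$ appears in (3.9) without any perturbation, so the same $C'$ can serve several successors.

### 3.3. The basic method

Consider a rooted tree with $h$ levels in which every node has at most two children. We write $p$ for the parent of a node $v$, and $c,c'$ for its children. Terms that refer to missing nodes are omitted.

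We call a square matrix $\mathcal A$ a *staircase matrix* on this tree if the system $\mathcal Ay=b$ has the form
$$
E_vy_v+F_vy_p=b_v,\qquad y_v\in\mathbb R^{n_v},\quad1\le n_v\le m, \tag{3.13}
$$
with possibly rectangular blocks, and if the following counting condition holds. Let $k_v$ be the number of equations minus the number of unknowns in the subtree rooted at $v$. We require $0\le k_v\le n_p$ at every node other than the root.

Every non-singular matrix of the form (3.13) satisfies this condition. Indeed, the unknowns of a subtree occur only in its own equations, and these equations involve no other unknowns except $y_p$.

**Algorithm 2.**

1. From the leaves to the root, triangularise the first $n_v$ columns of the following matrix by Householder reflections:
$$
\begin{pmatrix}E_v&F_v\\M_c&0\\M_{c'}&0\end{pmatrix}\approx Q_v\begin{pmatrix}R_v&T_v\\0&M_v\end{pmatrix}. \tag{3.14}
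$$
The matrix has $n_v+k_v$ rows, and $R_v$ has order $n_v$. Store the computed orthogonal factor $\hat Q_v$.
2. From the root to the leaves, apply Lemma 2 to $R_v$, $T_v$ and $C_p$. Store $C_v$ in graded form, and $\hat W_v$.

Below, $Q_v$ is the exactly orthogonal factor in (3.14), and $W_v$ is the matrix for which (3.9) holds exactly.

**Theorem 1.** *Let $\mathcal A$ be a staircase matrix with $\|\mathcal A\|\lesssim1$. Under the assumptions of Section 2.4, Algorithm 2 takes $O(\sum_vn_v^3)$ operations, and there is a non-singular matrix $\tilde{\mathcal A}$ with the following properties.*

**a)** *$\|\tilde{\mathcal A}-\mathcal A\|\lesssim h\varepsilon$.*

**b)** *For every $b$, the exact solution of $\tilde{\mathcal A}y=b$ is given by*
$$
t_v=\begin{pmatrix}b_v\\g_c\\g_{c'}\end{pmatrix},\qquad\binom{z_v}{g_v}=Q_v^Tt_v,\qquad w_v=W_v\binom{z_v}{w_p},\qquad y_v=C_vw_v. \tag{3.15}
$$

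**c)** *Any row of $\tilde{\mathcal A}^{-1}$ can be computed in $O(\sum_vn_v^2)$ further operations, with relative error $\lesssim h\varepsilon$ in the Euclidean norm.*

*Proof.* Node $v$ costs $O((n_v+n_p)^3)$ operations. Each node has at most two children, so the total is $O(\sum_vn_v^3)$.

The columnwise Householder bound gives $\|M_v\|_F\le2\|F_v\|_F$. Hence all blocks in (3.14) have norm $\lesssim1$, uniformly along the tree, and each factorisation has backward error $\lesssim\varepsilon$.

The first two equations in (3.15) define an orthogonal map $z=\mathcal Q^Tb$. It is a product of $h$ factors, one for each level, which are block diagonal up to permutations. Let $\mathcal R$ be the matrix of the map $y\mapsto(R_vy_v+T_vy_p)_v$. The errors committed on one level lie in disjoint rows, and each block column meets at most two of them. Their joint norm is therefore $\lesssim\varepsilon$. Later levels transform them orthogonally, and so
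$$
\|\mathcal Q^T\mathcal A-\mathcal R\|\lesssim h\varepsilon.
$$

Let $\tilde{\mathcal R}$ have the blocks $\tilde R_v=R_v+\Delta R_v$ and $\tilde T_v=T_v+\Delta T_v$ supplied by Lemma 2. Each block is perturbed exactly once, and a block row or column contains at most three non-zero blocks. Thus $\|\tilde{\mathcal R}-\mathcal R\|\lesssim\varepsilon$. By (3.9), every $\tilde R_v$ is non-singular, and hence so is the block triangular matrix $\tilde{\mathcal R}$. The matrix $\tilde{\mathcal A}=\mathcal Q\tilde{\mathcal R}$ satisfies a).

Multiplying (3.9) by $\binom{z_v}{w_p}$ gives
$$
\tilde R_vC_vw_v+\tilde T_vC_pw_p=z_v,
$$
which proves b).

For c), write $w_v=\Omega_vz$. The vector $w_p$ depends only on the blocks of $z$ at the proper ancestors of $v$. Apart from zero columns and a permutation, we therefore have
$$
\Omega_v=W_v\operatorname{diag}(I,\Omega_p).
$$
The singular values of every $W_v$ lie in $[1-\eta,1+\eta]$ for some $\eta\lesssim\varepsilon$. Those of $\Omega_v$ then lie in $[(1-\eta)^h,(1+\eta)^h]\subset[\frac12,2]$. Each row of $\tilde{\mathcal A}^{-1}$ comes from a row $u^T$ of some $C_v$, and
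$$
e_i^T\tilde{\mathcal A}^{-1}=u^T\Omega_v\mathcal Q^T,\qquad\|u\|\le2\|e_i^T\tilde{\mathcal A}^{-1}\|. \tag{3.16}
$$

The vector $u$ is obtained from the graded form with one rounding per element. Evaluate (3.16) from left to right, going from $v$ up to the root and then down the whole tree. This takes $O(\sum_vn_v^2)$ operations. It consists of at most $2h$ multiplications by matrices that are block diagonal up to permutations. Their blocks have norm at most $1+\eta$ and are known to within $\lesssim\varepsilon$. The total error is $\lesssim h\varepsilon\|u\|$, and c) follows from (3.16). $\square$

Selected elements can be obtained without computing whole rows. Split $W_v=[\Psi_v,\Phi_v]$ according to $(z_v,w_p)$. Let $P_v$ be the coordinate embedding of $b_v$ into $t_v$, and $J_v$ that of $g_v$ into $t_p$. Define
$$
N_v=J_v[\,0,\ I\,]Q_v^T,\qquad\Gamma_v=W_v\operatorname{diag}(I,\Gamma_pJ_v)\,Q_v^T, \tag{3.17}
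$$
with $\Gamma_v=W_vQ_v^T$ at the root. All the $\Gamma_v$ together cost $O(\sum_vn_v^3)$ operations.

**Lemma 3.** *In the setting of Theorem 1, let $a=v_0,v_1,\dots,v_d=v$ be a descending path, where $d\ge0$. The blocks of $\tilde{\mathcal A}^{-1}$ satisfy*
$$
(\tilde{\mathcal A}^{-1})_{av}=C_a\Gamma_aN_{v_1}\cdots N_{v_d}P_v,\qquad
(\tilde{\mathcal A}^{-1})_{va}=C_v\Phi_{v_d}\cdots\Phi_{v_1}\Gamma_aP_a. \tag{3.18}
$$
*If an element in row $i$ is evaluated from these formulae by successive matrix–vector products, starting at either end, its error is $\lesssim h\varepsilon\|e_i^T\tilde{\mathcal A}^{-1}\|$.*

*Proof.* Let $b$ be supported in the subtree of $v$. Then $t_p=J_vg_v=N_vt_v$. By induction from the root, (3.15) and (3.17) give $w_v=\Gamma_vt_v$ for every such $b$. These two facts yield the first formula.

If $b$ is supported in block $a$ alone, then $w_a=\Gamma_aP_ab_a$, and $z$ vanishes at all proper descendants of $a$. This yields the second formula.

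From (3.17) we have $\|\Gamma_v\|\le(1+\eta)^h\le2$. The error $\xi_v$ in the computed $\Gamma_v$ satisfies $\xi_v\le(1+\eta')\xi_p+\eta'$ with $\eta'\lesssim\varepsilon$, so $\xi_v\lesssim h\varepsilon$. The factors $N$ and $\Phi$, of which there are fewer than $h$, have norm at most $1+\eta$ and are known to within $\lesssim\varepsilon$. An element in (3.18) therefore has error $\lesssim h\varepsilon\|u\|$, where $u^T$ is the relevant row of $C_a$ or $C_v$. Now apply (3.16). $\square$

### 3.4. The extended method

We shall represent a sparse matrix as a Schur complement of a staircase matrix. Enlarging a system by auxiliary unknowns is a known device; compare matrix stretching [14] and the sparse embeddings in [4]. What matters here is that the auxiliary block can be made well conditioned, whatever the original matrix is.

**Lemma 4.** *In the setting of Theorem 1, suppose that after permuting rows and columns*
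$$
\mathcal A=\begin{pmatrix}\mathcal A_{11}&\mathcal A_{12}\\\mathcal A_{21}&\mathcal A_{22}\end{pmatrix},\qquad\|\mathcal A_{22}^{-1}\|\le\ell,\qquad A=\mathcal A_{11}-\mathcal A_{12}\mathcal A_{22}^{-1}\mathcal A_{21},
$$
*where $\ell\ge1$ and $\ell\|\tilde{\mathcal A}-\mathcal A\|\le1/2$. Then the leading block of $\tilde{\mathcal A}^{-1}$ is the inverse of a matrix $\tilde A$, and for every row $i$ of this block*
$$
\|\tilde A-A\|\lesssim\ell^2h\varepsilon,\qquad\|e_i^T\tilde{\mathcal A}^{-1}\|\lesssim\ell\,\|e_i^T\tilde A^{-1}\|.
$$

*Proof.* We have $\|\tilde{\mathcal A}_{22}^{-1}\|\le2\ell$ and $\|\tilde{\mathcal A}_{22}^{-1}-\mathcal A_{22}^{-1}\|\le2\ell^2\|\tilde{\mathcal A}-\mathcal A\|$. Let $\tilde A$ be the Schur complement of $\tilde{\mathcal A}_{22}$ in $\tilde{\mathcal A}$. It is non-singular, and the first bound follows by subtraction. The second follows because the first block row of $\tilde{\mathcal A}^{-1}$ is $\tilde A^{-1}[\,I,\ -\tilde{\mathcal A}_{12}\tilde{\mathcal A}_{22}^{-1}]$. $\square$

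A *binary tree decomposition* of $A\in\mathbb R^{n\times n}$ assigns a non-empty *bag* $B_v\subset\{1,\dots,n\}$ to each node of a rooted tree with at most two children per node. Two conditions are required:

- For each index $i$, the nodes whose bags contain $i$ form a non-empty connected set.
- If $a_{ij}\ne0$, then some bag contains both $i$ and $j$.

The decomposition depends only on the sparsity pattern. Its bags correspond to the fronts of a multifrontal Cholesky factorisation for the pattern of $|A|+|A|^T$. We call a position $(i,j)$ *selected* if $i$ and $j$ share a bag. The diagonal and all non-zero positions of $A$ and $A^T$ are selected.

We can now state the main result.

**Theorem 2.** *There is a polynomial $K$ with the following property. Let $A\in\mathbb R^{n\times n}$ be non-singular and given with a binary tree decomposition that has $h$ levels and bags of sizes $m_v\le m$. Let each index lie in at most $\ell$ bags. Put*
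$$
D=\operatorname{diag}\Big(\max_i|a_{ij}|\Big)_{j=1}^n,\qquad\delta=K(m)\,\ell^2h\,\varepsilon,
$$
*and assume that $\delta\le1/2$. In the model of Section 2.4, a deterministic algorithm gives the results a) and b) below, for one and the same non-singular matrix $\tilde A$ satisfying*
$$
\|(\tilde A-A)D^{-1}\|\le\delta. \tag{3.19}
$$

**a)** *In $O(\sum_vm_v^3)$ operations it computes numbers $x_{ij}$ for all selected positions, with*
$$
|x_{ij}-(\tilde A^{-1})_{ij}|\le\delta\,\|e_i^T\tilde A^{-1}\|.
$$

**b)** *For any $i$, in $O(\sum_vm_v^2)$ further operations it computes a whole row $e_i^TX$, with*
$$
\|e_i^T(X-\tilde A^{-1})\|\le\delta\,\|e_i^T\tilde A^{-1}\|.
$$

*Proof.* We first treat a matrix with $|a_{ij}|\le2$, and prove the assertion with $I$ in place of $D$.

Put $S_v=B_v\cap B_p$, with $S_v=\emptyset$ at the root, and $I_v=B_v\setminus S_v$. The sets $I_v$ partition $\{1,\dots,n\}$. Let $A_v$ be the $B_v\times B_v$ submatrix of $A$ with its $S_v\times S_v$ block replaced by zero. Each selected position is retained in exactly one $A_v$, namely at the highest bag containing both indices. Hence $A=\sum_vA_v$. Here and below, matrices and vectors are extended by zeros where necessary.

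Introduce unknowns $x^v\in\mathbb R^{B_v}$ and $f^v\in\mathbb R^{S_v}$. They represent local copies of a vector $x$ and partial sums of $Ax$. Let block row $v$ of $\mathcal A$ consist of the linear forms
$$
A_vx^v+f^c+f^{c'}-f^v\ \in\mathbb R^{B_v}, \tag{3.20}
$$
$$
x^v|_{S_v}-x^p|_{S_v}\ \in\mathbb R^{S_v}. \tag{3.21}
$$
With $y_v=(x^v,f^c,f^{c'})$, this is a square matrix of the form (3.13). It has $n_v\le3m_v$ and $k_v=|S_v|$, so it is a staircase matrix with $3m$ in place of $m$. Each row and column has $O(m)$ non-zero elements of modulus at most $2$. Thus $\|\mathcal A\|\lesssim1$.

Call the unknown $x_i^v$ and the $i$-th form in (3.20) *principal* if $i\in I_v$. Call all other unknowns and forms *auxiliary*, and partition $\mathcal A$ accordingly. If the auxiliary forms vanish, then (3.21) gives $x^v=x|_{B_v}$, where $x$ is the vector of principal unknowns. When (3.20) is summed over $v$, all the $f^v$ cancel. The principal forms therefore have the value $Ax$.

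The auxiliary copies, the partial sums, and each of the two kinds of auxiliary forms are indexed by the pairs $(v,i)$ with $i\in S_v$. Let $\Pi$ have a $1$ in position $((v,i),(p,i))$ whenever $i\in S_v\cap S_p$, and zeros elsewhere. Since $A_v$ vanishes on $S_v\times S_v$, a suitable ordering gives
$$
\mathcal A_{22}=\operatorname{diag}\big(I-\Pi,\ -(I-\Pi)^T\big).
$$
The matrix $\Pi$ is nilpotent. The inverse $(I-\Pi)^{-1}=\sum_{j\ge0}\Pi^j$ has only the elements $0$ and $1$, because paths in a tree are unique. It is block diagonal, with one block of order less than $\ell$ for each index $i$. Hence $\|\mathcal A_{22}^{-1}\|\le\ell$, and by the preceding paragraph the Schur complement of $\mathcal A_{22}$ is $A$.

Run Algorithm 2 on $\mathcal A$. Theorem 1 and Lemma 4 give (3.19) and b), when the principal part of each computed row is taken as the output.

The error bound in a) follows from Lemmas 3 and 4, so it remains to count the operations. For $i\in B_v$, let $a$ be the node with $i\in I_a$. Then $a$ is $v$ or an ancestor of $v$, and $i$ lies in every bag on the path $a=v_0,\dots,v_d=v$. For each $i\in B_v$ we keep at node $v$ the two vectors
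$$
e_i^TC_a\Gamma_aN_{v_1}\cdots N_{v_d}\qquad\text{and}\qquad\Phi_{v_d}\cdots\Phi_{v_1}\Gamma_aP_ae_i, \tag{3.22}
$$
where $e_i$ selects the principal unknown or form. Each vector is either initialised at $v$ or obtained from the parent's vector by one matrix–vector product.

Let $v$ be the highest bag containing a selected pair $(i,j)$. Then $j\in I_v$ or $i\in I_v$. In the first case, by (3.18), the required element is a component of the row vector kept for $i$. In the second, it is the product of a row of $C_v$ with the column vector kept for $j$. The work at $v$ is $O((m_v+m_p)^3)$, which proves a).

For a general $A$, apply the above to $\mathsf{fl}(AD^{-1})$ and multiply the output by $D^{-1}$ on the left. The initial rounding changes $AD^{-1}$ by $O(\ell m\varepsilon)$ in norm, since a row or column has at most $\ell m$ non-zero elements. The final scaling preserves rowwise relative bounds, up to one further rounding. Both errors are absorbed in $\delta$. $\square$

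**Corollary 1.** *Under the assumptions of Theorem 2, the inverse $X$ computed row by row satisfies (1.1) and (1.2), and $\|(\tilde A-A)e_j\|\le\delta\|Ae_j\|$ for every $j$.*

*Let $\chi=\|DA^{-1}\|$, so that $\chi\le\operatorname{cond}_2(A)$. If also $\delta\chi\le1/2$, then*
$$
\max\{\|AX-I\|_F,\ \|XA-I\|_F\}\le4\delta\,\|A\|\,\|A^{-1}\|_F.
$$
*In that case the computed row $i$, and each selected element in it, differs from its counterpart in $A^{-1}$ by at most $2\delta(1+\chi)\|e_i^TA^{-1}\|$.*

*Proof.* We have $D_{jj}\le\|Ae_j\|\le\|A\|$, so (3.19) gives both backward error bounds. Summing the squares in b) completes (1.1). Next,
$$
AX-I=A(X-\tilde A^{-1})+(A-\tilde A)\tilde A^{-1},\qquad XA-I=(X-\tilde A^{-1})A+\tilde A^{-1}(A-\tilde A).
$$
Both residuals are thus at most $2\delta\|A\|\|\tilde A^{-1}\|_F$. Since $\|\tilde A^{-1}\|_F\le2\|X\|_F$, we obtain (1.2).

Finally, the identity $A^{-1}-\tilde A^{-1}=\tilde A^{-1}(\tilde A-A)D^{-1}\cdot DA^{-1}$ gives
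$$
\|e_i^T(A^{-1}-\tilde A^{-1})\|\le\delta\chi\,\|e_i^T\tilde A^{-1}\|.
$$
For $\delta\chi\le1/2$ it follows that $\|e_i^T\tilde A^{-1}\|\le2\|e_i^TA^{-1}\|$, which yields the remaining assertions. $\square$

**Corollary 2.** *For non-singular matrices with the patterns below, the conclusions of Theorem 2 and Corollary 1 hold with the following costs and errors, provided that $\delta\le1/2$.*

| Pattern | Selected elements | Whole inverse | $\delta$ |
|---|---|---|---|
| bandwidth $\beta$, $1\le\beta<n$ | $O(n\beta^2)$ | $O(n^2\beta)$ | $K(\beta)\,n\varepsilon$ |
| any given tree decomposition with bags of size at most $w\le n$ | $O(nw^2)$ | $O(n^2w)$ | $K(w)\,n^3\varepsilon$ |
| five-point stencil on a square grid | $O(n^{3/2})$ | $O(n^2\log n)$ | $K(n)\,\varepsilon$ |
| seven-point stencil on a cubic grid | $O(n^2)$ | $O(n^{7/3})$ | $K(n)\,\varepsilon$ |

*Here $K$ is a fixed polynomial. The selected elements include the diagonal and the patterns of $A$ and $A^T$.*

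*Proof.* For a banded matrix, divide the indices into consecutive groups of size $\beta$, the last possibly smaller. Take the unions of neighbouring groups as bags. Then $m\le2\beta$, $\ell\le2$ and $h\le n/\beta$.

In the second case, pass to an elimination tree with $n$ nodes, in which $|I_v|=1$ and $|B_v|\le w$. Make it binary by duplicating bags, which leaves $O(n)$ nodes. Working from the leaves, cut it into connected pieces of at most $2w$ nodes, all but one having at least $w$ nodes. Merge each piece into one bag, and make the tree binary again. The result has $O(n/w)$ bags of size at most $3w$, so $\ell,h=O(n/w)$.

For a grid in dimension $d=2,3$, use nested dissection [12], and let each bag consist of a separator and the boundary of its subdomain. Level $j$ has $O(2^j)$ bags of size $O((n/2^j)^{1-1/d})$, and $\ell,h=O(\log n)$. Summing the cubes and the squares of the bag sizes gives the table. $\square$

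Lemma 4 does not require $A$ to be sparse. It applies equally to quasiseparable matrices [6, 13], for which $b=Ax$ is given by
$$
b_k=\Lambda_kx_k+U_ks_k+U_k't_k,\qquad s_{k+1}=\Theta_ks_k+V_kx_k,\qquad t_{k-1}=\Theta_k't_k+V_k'x_k. \tag{3.23}
$$
Here $1\le k\le N$, and the vectors $s_1,s_{N+1},t_0,t_N$ are empty. If $\|A\|=1$, generators of norm at most $1$ exist; they are given by the normal form of [6].

**Corollary 3.** *Let $A$ be non-singular with $\|A\|=1$, and given by generators (3.23) of dimensions at most $m$ and norms at most $1+1/N$. Let $\delta=K(m)N^3\varepsilon\le1/2$, for a suitable polynomial $K$. Then an inverse satisfying (1.1) and (1.2) can be computed in $O(N^2m^3)$ operations. Its diagonal blocks alone can be computed, with the accuracy of Theorem 2 a), in $O(Nm^3)$ operations.*

*Proof.* Use the path with $p(k)=k+1$ and $y_k=(x_k,s_k,t_k)$. Assign the equations for $b_k$, $s_{k+1}$ and $t_k$ to node $k$. This gives a staircase matrix with Schur complement $A$. Its auxiliary block is a direct sum of two unit block bidiagonal matrices, so
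$$
\|\mathcal A_{22}^{-1}\|\le\sum_{j<N}(1+1/N)^j\le3N.
$$
Apply Theorem 1, Lemmas 3 and 4, and the argument of Corollary 1. $\square$

**Remark 2.** The results have three limitations. The perturbation $\tilde A-A$ is not confined to the pattern of $A$, and we do not know whether it can be at the same cost. The operation counts are orders of magnitude: for tridiagonal matrices the method needs a constant factor more than the $n^2+O(n)$ operations of [17]. Finally, the polynomial $K$ is a worst-case bound that we have not tried to optimise, and we report no numerical experiments.
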